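\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\ttt}{\boldsymbol\theta}
\newcommand{\kk}{\boldsymbol\kappa}
\newcommand{\cc}{\boldsymbol\chi}
\newcommand{\dd}{\boldsymbol\delta}
\newcommand{\DD}{\boldsymbol\Delta}
\newcommand{\PP}{\boldsymbol\Pi}
\newcommand{\SG}{\boldsymbol\Sigma}
\newcommand{\HH}{\mathbf H}
\newcommand{\bA}{\mathbf A}
\newcommand{\xx}{\mathbf x}
\newcommand{\zz}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of consistency and asymptotic normality for one-step estimation in the signed $\beta$-model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
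\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang and Wang that the one-step estimate in the signed $\beta$-model is uniformly consistent and asymptotically normal. An approximate solution of the estimating equations is written down explicitly, and an elementary convexity lemma corrects it to an exact solution. Existence, consistency and a linear expansion of the initial estimate follow together, and one further Taylor expansion handles the one-step estimate. The proof needs neither an approximate inverse of the information matrix nor a convergence theorem for Newton's method. Its only probabilistic inputs are Bernstein's inequality and the central limit theorem. It also works under weaker assumptions than the original proof.
\end{abstract}

\section{Introduction}

Network models with node-specific parameters are a standard way to describe degree heterogeneity. Examples include the $\beta$-model \citep{cds} and its directed version \citep{ylz}. For directed networks with positive and negative edges, \citet{zw} introduced the signed $\beta$-model. Since its log-likelihood is not concave, they solve a system of moment equations and then apply one approximate Newton update. Their main result, Theorem 2 in the arXiv version whose numbering is used here, gives a sup-norm error bound and a normal limit for this one-step estimate.

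The difficulty is that each updated coordinate inherits a weighted average of about $n$ initial errors, with weights that depend on the same data. A bound on the size of those errors is not enough; they must be shown to cancel. The original proof does this through seven lemmas. It also imports a convergence theorem for Newton's method and two remainder estimates from \citet{ylz}, which rest on an entrywise approximation to the inverse of a $(2n-1)\times(2n-1)$ matrix.

In this paper, we start from the expected answer. Add to each true parameter its centered degree divided by the slope of its expected degree. The resulting point solves the moment equations up to a residual of order $\log n$ when the parameters are bounded. A deterministic lemma then places an exact solution within $O(\log n/n)$ of this point. The cancellation that makes the residual small is the same one that the update requires, so it is proved only once.

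{\bf Contribution.} The contribution is a complete proof of Theorems 1 and 2 of \citet{zw}, simplified in three ways. First, the matrix approximation, the Newton iteration and the separate consistency step are replaced by Lemma~\ref{lem:root}, which minimizes a convex function and inspects the largest coordinate of the minimizer. Second, all $2n$ parameters are treated alike, and the constraint $\beta_n=0$ is imposed by a linear map at the end. This removes the separate arguments for in-status and out-status, and the terms coming from the reference node. Third, the observed Hessian is not split into its mean and fluctuation in the cross terms. The single estimate \eqref{eq:cross} takes the place of their Lemmas 5--7. As by-products, the constant $1/40$ in their growth condition becomes $1/32$, and the factor $\ee^{6\|\ttt^*\|_\infty}$ in their bound for the initial estimate becomes $\ee^{2\|\ttt^*\|_\infty}$.

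{\bf Related works.} The approach through an approximate inverse goes back to \citet{sy}. We know of no other proof for the signed model, but the strategy below has precedents for the Bradley--Terry model. The closest is \citet{gsz}, who avoid the inverse Hessian by subtracting the same kind of diagonal approximation and bounding the remainder first in $\ell_2$ and then in $\ell_\infty$. They use earlier consistency results and a leave-two-out analysis. \citet{hlx} take one preconditioned gradient step from the true parameter and localize around it with a surrogate likelihood, using electrical-network estimates. Both papers cover sparse comparison graphs, which we do not. Here every pair is observed, and this is what lets a deterministic argument of a few lines suffice.

Passing from approximate to exact solutions of the $\beta$-model equations also appears in \citet[Section 6.1]{gim}, through a bound on the inverse Jacobian. The balanced normalization in the proof of Lemma~\ref{lem:root} is familiar from two-way panel models \citep{fw}, and inspecting an extreme coordinate is the classical maximum principle. Two devices are retained from \citet{zw}: splitting off a shared edge to gain independence, and comparing the two variances by the Cram\'er--Rao inequality.

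{\bf Organization of the paper.} Section 2 recalls the model and the estimates. Section 3 states the theorems, Section 4 applies them to pairwise comparison, and Section 5 concludes. Appendix A lists four lemmas, Appendix B proves the theorems, and Appendix C proves the lemmas.

We write $a_n\lesssim b_n$ or $a_n=O(b_n)$ if $|a_n|\le Cb_n$ for all large $n$, where $C$ does not depend on $n$ or on any node or edge index. A $d$-dimensional vector $\mathbf b_n$ is called asymptotically normal with covariance $\mathbf V_n$ if $\mathbf V_n^{-1/2}\mathbf b_n\to N(\mathbf 0,\mathbf I_d)$ in distribution.

\section{Model and method}

\subsection{Signed $\beta$-model}

For $t\in\R$ and $k\in(0,1)$, define a distribution on $\{-1,0,1\}$ by
\begin{equation}\label{eq:model}
p(y\mid t,k)=\frac1{(1+\ee^t)^2}\times
\begin{cases}
\ee^t(\ee^t+1-k),&y=1,\\
(1+k)\ee^t+1-k,&y=0,\\
k,&y=-1.
\end{cases}
\end{equation}
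Its mean is $\mu(t,k)=(1+k)\sigma(t)-k$, where $\sigma(t)=\ee^t/(1+\ee^t)$. The data are independent variables $y_{ij}\sim p(\cdot\mid\alpha_i^*+\beta_j^*,\kappa_i^*)$ for $i\ne j$ in $[n]=\{1,\dots,n\}$. We write $\ttt=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)^\top$, and the true value $\ttt^*$ is identified by $\beta_n^*=0$.

It is convenient to index the data by the edges of a bipartite graph on $[2n]$, in which $i\sim n+j$ for all $i\neq j$ in $[n]$. Every vertex has $n-1$ neighbors, and $rs$ denotes the edge $\{r,s\}$. For an edge $e=\{i,n+j\}$, put $y_e=y_{ij}$, $\kappa_e=\kappa_i$ and
$$
x_e=x_i+x_{n+j}\qquad\text{for any }\xx\in\R^{2n}.
$$
The numbers $x_e$ do not change when $\xx$ moves along $\cc=(\mathbf 1_n^\top,-\mathbf 1_n^\top)^\top$. The linear projection
$$
\PP\xx=\xx+x_{2n}\cc
$$
therefore preserves every $x_e$ and makes the last coordinate zero. Also, $\|\PP\xx\|_\infty\le2\|\xx\|_\infty$.

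\subsection{One-step estimation}

Let $\kk\in(0,1)^n$ be a working value of $\kk^*\in(0,1)^n$, and let $l_e(t,k)=\log p(y_e\mid t,k)$. Primes denote derivatives in $t$. For $r\in[2n]$, define
$$
F_r(\ttt)=\sum_{e\ni r}\{y_e-\mu(\theta_e,\kappa_e)\},\quad
S_r(\ttt)=\sum_{e\ni r}l_e'(\theta_e,\kappa_e),\quad
U_r(\ttt)=-\sum_{e\ni r}l_e''(\theta_e,\kappa_e).
$$
The initial estimate $\check\ttt$ solves
\begin{equation}\label{eq:est1}
F_1(\ttt)=\dots=F_{2n}(\ttt)=0,\qquad\theta_{2n}=0,
\end{equation}
and the one-step estimate is
\begin{equation}\label{eq:est2}
\widehat\ttt=\check\ttt+\PP\big(S_r(\check\ttt)/\check u_r\big)_{r\in[2n]},\qquad \check u_r=U_r(\check\ttt).
\end{equation}
For each of $F$, $S$ and $U$, the last coordinate equals the sum of the first $n$ coordinates minus the sum of the next $n-1$. Hence these are exactly the estimates (3) and (6) of \citet{zw}, with a zero appended. When they are undefined, they may be given any value.

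\section{Asymptotic theory}

For $r\in[2n]$, let
$$
u_r=-\sum_{e\ni r}\E\, l_e''(\theta_e^*,\kappa_e^*),\qquad
v_r=\sum_{e\ni r}\mu'(\theta_e^*,\kappa_e^*),\qquad
w_r=\sum_{e\ni r}\var(y_e).
$$
Put $\SG=\PP\diag(w_r/v_r^2)\PP^\top$ and $\HH=\PP\diag(1/u_r)\PP^\top$. For $r,s\in[2n-1]$ this means
$$
\Sigma_{rs}=1_{\{r=s\}}\frac{w_r}{v_r^2}+\chi_r\chi_s\frac{w_{2n}}{v_{2n}^2},\qquad
H_{rs}=\frac{1_{\{r=s\}}}{u_r}+\frac{\chi_r\chi_s}{u_{2n}}.
$$

The working value $\kk$ may depend on the data. We assume that $\|\kk-\kk^*\|_\infty\le\eta$ with probability $1-O(1/n)$, for a nonrandom $\eta=\eta_n\geq0$, and that
\begin{equation}\label{eq:cond}
M^2\varepsilon=o(\sqrt n),\qquad\text{where}\quad M=\ee^{2\|\ttt^*\|_\infty},\quad\varepsilon=M^2\log n+n\eta.
\end{equation}
\citet{zw} assume $\|\ttt^*\|_\infty\le c\log n$ with $c<1/40$, and $\eta\lesssim M^6\log n/n$. Then
$$
M^2\varepsilon\lesssim M^8\log n\le n^{16c}\log n,
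$$
so their assumptions imply \eqref{eq:cond}, and $c<1/32$ would do. If $\kk^*$ is known, $c<1/16$ suffices.

\begin{theorem}\label{thm:initial}
Under \eqref{eq:cond}, with probability $1-O(1/n)$, the system \eqref{eq:est1} has a unique solution, and
$$
\|\check\ttt-\ttt^*\|_\infty\lesssim\ee^{2\|\ttt^*\|_\infty}\sqrt{\frac{\log n}{n}}.
$$
For any $D\subset[2n-1]$ of fixed size $d$, the subvector $(\check\ttt-\ttt^*)_D$ is asymptotically normal with covariance $\SG_{D,D}$.
\end{theorem}

The main theorem concerns the one-step estimate.

\begin{theorem}\label{thm:main}
Under \eqref{eq:cond}, with probability $1-O(1/n)$, the estimate $\widehat\ttt$ is well defined, and
$$
\|\widehat\ttt-\ttt^*\|_\infty\lesssim\sqrt{\frac{\log n}{\min_r u_r}}\lesssim\ee^{2\|\ttt^*\|_\infty}\sqrt{\frac{\log n}{n}}.
$$
For any $D\subset[2n-1]$ of fixed size $d$, the subvector $(\widehat\ttt-\ttt^*)_D$ is asymptotically normal with covariance $\HH_{D,D}$.
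\end{theorem}

\citet{zw} define $u_r$ and $v_r$ with a nonrandom working value $\kappa_e$ as the second argument of $l_e''$ and $\mu'$. Both theorems hold with that convention too, as checked after the proof of Theorem~\ref{thm:main}. Taking $D=[d]$ thus gives their Theorems 1 and 2 in full. Moreover, Lemma~\ref{lem:basic} shows that $w_r/v_r^2\ge1/u_r$. So $\SG-\HH$ is positive semidefinite, which contains the variance comparison in their Proposition 1.

\section{Inference for node ranking}

The same argument justifies the confidence intervals for status differences in Theorem 3 of \citet{zw}.

\begin{corollary}\label{cor:pair}
Assume \eqref{eq:cond}, and let $r\ne s$ both lie in $[n]$ or both lie in $[2n]\setminus[n]$. Then
$$
\frac{(\widehat\theta_r-\widehat\theta_s)-(\theta_r^*-\theta_s^*)}{(u_r^{-1}+u_s^{-1})^{1/2}}\to N(0,1)
$$
in distribution. The same holds with $u_r,u_s$ replaced by $U_r(\widehat\ttt),U_s(\widehat\ttt)$.
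\end{corollary}

\section{Conclusion}

The asymptotics of the one-step estimate reduce to two facts: an approximate solution of the moment equations is close to an exact one, and weighted sums of the centered degrees of a vertex's neighbors cancel. Convexity is used only for the moment equations, so the non-concavity of the likelihood causes no extra work. We have not optimized the powers of $M$ in \eqref{eq:cond}. The results of \citet{zw} on false discovery rates and on estimating $\kk^*$ are separate from the main theorem and are not revisited.

\appendix

\section*{Appendix A: notations and necessary lemmas}

Write $m_e=\mu'(\theta_e^*,\kappa_e^*)$ and $h_e=-l_e''(\theta_e^*,\kappa_e^*)$, and define
$$
G_r=\sum_{e\ni r}(y_e-\E y_e),\qquad z_r=\frac{G_r}{v_r},\qquad
S_r^*=\sum_{e\ni r}l_e'(\theta_e^*,\kappa_e^*),\qquad\rho=M\sqrt{\frac{\log n}n}.
$$
None of these involves $\kk$. We have $|\theta_e^*|\le\log M$, and \eqref{eq:cond} gives
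\begin{equation}\label{eq:scales}
M\sqrt{\log n}\le n\rho^2\le\varepsilon,\qquad M\eta\le\frac{M\varepsilon}{n}=o(n^{-1/2})=o(\rho),\qquad M^2\rho=o(1).
\end{equation}

\begin{lemma}\label{lem:basic}
On $\R\times(0,1)$, the first three $t$-derivatives of $\mu$ and $l_e$ are bounded by an absolute constant, and
$$
\mu'\ge\ee^{-|t|}/4,\qquad|\partial_k\mu|\le1,\qquad|\partial_kl_e'|\le2\ee^{-t},\qquad|\partial_kl_e''|\le2\ee^{-t}.
$$
The summands of $S_r^*$ are centered, $\var(S_r^*)=u_r$, and
$$
v_r^2\le u_rw_r,\qquad v_r\gtrsim n/M,\qquad n/M^2\lesssim u_r,w_r\lesssim n.
$$
\end{lemma}

\begin{lemma}\label{lem:conc}
Under \eqref{eq:cond}, with probability at least $1-20/n$, for all $r\in[2n]$,
\begin{gather}
|z_r|\lesssim\rho,\qquad|S_r^*|\lesssim\sqrt{u_r\log n},\qquad\Big|\sum_{e\ni r}h_e-u_r\Big|\lesssim\sqrt{n\log n},\label{eq:conc}\\
\Big|\sum_{s\sim r}m_{rs}z_s\Big|+\Big|\sum_{s\sim r}h_{rs}z_s\Big|\lesssim M\sqrt{\log n}.\label{eq:cross}
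\end{gather}
\end{lemma}

\begin{lemma}\label{lem:root}
Let $n\ge4$ and $\lambda>0$. For each edge $e$, let $\phi_e:[-1,1]\to\R$ be continuously differentiable with $\phi_e'\ge\lambda$. Suppose that
$$
f:=\max_r\Big|\sum_{e\ni r}\phi_e(0)\Big|\le\frac{\lambda(n-1)}{18}.
$$
Then there is $\xx\in\R^{2n}$ such that
$$
\|\xx\|_\infty\le\frac{9f}{\lambda(n-1)}\qquad\text{and}\qquad\sum_{e\ni r}\phi_e(x_e)=0\quad\text{for all }r\in[2n].
$$
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $X_r=\sum_{e\ni r}\xi_e$, where the $\xi_e$ are independent, centered and uniformly bounded, and suppose that $\tau_r=\var(X_r)^{1/2}$ satisfies $\min_r\tau_r\to\infty$. Let $R\subset[2n]$ have fixed size, and let $\bA$ be a nonrandom $d\times2n$ matrix of rank $d$ whose columns outside $R$ vanish. Suppose that a random vector $\mathbf b$ and nonrandom numbers $a_r>0$ satisfy
$$
b_r/a_r=X_r/\tau_r+o_p(1),\qquad r\in R.
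$$
Then $\bA\mathbf b$ is asymptotically normal with covariance $\bA\diag(a_r^2)\bA^\top$.
\end{lemma}

\section*{Appendix B: main proofs}

We take $n$ large and work on the event where \eqref{eq:conc}, \eqref{eq:cross} and $\|\kk-\kk^*\|_\infty\le\eta$ hold. It has probability $1-O(1/n)$, and all the bounds below hold deterministically on it.

\begin{proof}[\bf Proof of Theorem~\ref{thm:initial}]
We first show that $\ttt^*+\zz$ nearly solves the moment equations. By Taylor's formula and Lemma~\ref{lem:basic},
$$
F_r(\ttt^*+\zz)=G_r-v_rz_r-\sum_{s\sim r}m_{rs}z_s+O(n\rho^2+n\eta)=O(\varepsilon).
$$
Indeed, the first two terms cancel, and the rest is bounded by \eqref{eq:cross} and \eqref{eq:scales}.

Apply Lemma~\ref{lem:root} to $\phi_e(t)=\mu(\theta_e^*+z_e+t,\kappa_e)-y_e$. For $|t|\le1$, we have $|\theta_e^*+z_e+t|\le\log M+2$, so we may take $\lambda=1/(30M)$. The hypothesis holds because $f\lesssim\varepsilon=o(n/M)$. We obtain $\xx$ with $F(\ttt^*+\zz+\xx)=\mathbf 0$, and hence a solution of \eqref{eq:est1}:
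\begin{equation}\label{eq:exp1}
\check\ttt=\ttt^*+\PP\dd,\qquad\dd=\zz+\xx,\qquad\|\xx\|_\infty\lesssim M\varepsilon/n.
\end{equation}
By \eqref{eq:scales} and \eqref{eq:conc}, $\|\dd\|_\infty\lesssim\rho$, which gives the error bound.

If $\ttt$ is any solution of \eqref{eq:est1}, then
$$
0=(\ttt-\check\ttt)^\top\{F(\check\ttt)-F(\ttt)\}=\sum_e(\theta_e-\check\theta_e)\{\mu(\theta_e,\kappa_e)-\mu(\check\theta_e,\kappa_e)\}.
$$
Since $\mu$ is strictly increasing in $t$, we get $\theta_e=\check\theta_e$ on every edge. The graph is connected and $\theta_{2n}=\check\theta_{2n}$, so $\ttt=\check\ttt$.

Finally, let $a_r=\sqrt{w_r}/v_r$. Lemma~\ref{lem:basic} gives $a_r\ge u_r^{-1/2}\gtrsim n^{-1/2}$, while $\|\xx\|_\infty=o(n^{-1/2})$. Thus $\delta_r/a_r=G_r/\sqrt{w_r}+o(1)$. Apply Lemma~\ref{lem:clt} with $\mathbf b=\dd$, $X_r=G_r$, $R=D\cup\{2n\}$, and $\bA$ formed by the rows of $\PP$ indexed by $D$.
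\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{eq:exp1}, $\check\theta_e=\theta_e^*+\delta_e$. Put $\check h_e=-l_e''(\check\theta_e,\kappa_e)$. Moving $\check\theta_e$ to $\theta_e^*$ and then $\kappa_e$ to $\kappa_e^*$, Lemma~\ref{lem:basic} gives $|\check h_e-h_e|\lesssim\rho+M\eta\lesssim\rho$. Together with \eqref{eq:conc}, this yields
\begin{equation}\label{eq:u}
\check u_r=\sum_{e\ni r}\check h_e=u_r+O(n\rho)=u_r\{1+O(M^2\rho)\}.
\end{equation}
In particular $\check u_r>0$, and \eqref{eq:est2} reads
$$
\widehat\ttt-\ttt^*=\PP\DD,\qquad\text{where}\quad\Delta_r=\delta_r+S_r(\check\ttt)/\check u_r.
$$

Taylor's formula about $\check\theta_e$ and Lemma~\ref{lem:basic} give
$$
l_e'(\theta_e^*,\kappa_e^*)=l_e'(\check\theta_e,\kappa_e)+\check h_e\delta_e+O(\rho^2+M\eta).
$$
Sum this over the edges $e=rs$ at $r$, using $\delta_e=\delta_r+\delta_s$:
$$
S_r^*=\check u_r\Delta_r+\sum_{s\sim r}\check h_{rs}\delta_s+O(M\varepsilon).
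$$
The remaining sum is small, since \eqref{eq:cross} and \eqref{eq:exp1} give
\begin{align*}
\sum_{s\sim r}\check h_{rs}\delta_s
&=\sum_{s\sim r}h_{rs}z_s+\sum_{s\sim r}(\check h_{rs}-h_{rs})z_s+\sum_{s\sim r}\check h_{rs}x_s\\
&=O\big(M\sqrt{\log n}+n\rho^2+M\varepsilon\big)=O(M\varepsilon).
\end{align*}
Hence $\check u_r\Delta_r=S_r^*+O(M\varepsilon)$. Using \eqref{eq:u} and $u_r\gtrsim n/M^2$, we obtain, uniformly in $r$,
\begin{equation}\label{eq:exp2}
\sqrt{u_r}\,\Delta_r=\{1+O(M^2\rho)\}\Big\{\frac{S_r^*}{\sqrt{u_r}}+O\Big(\frac{M^2\varepsilon}{\sqrt n}\Big)\Big\}
=\frac{S_r^*}{\sqrt{u_r}}+O\Big(\frac{M^2\varepsilon}{\sqrt n}\Big).
\end{equation}
The last step uses $|S_r^*|\lesssim\sqrt{u_r\log n}$ and $\rho\sqrt{\log n}\le\varepsilon/\sqrt n$.

The remainder in \eqref{eq:exp2} is $o(1)$ by \eqref{eq:cond}. Therefore $|\Delta_r|\lesssim\sqrt{\log n/u_r}\lesssim\rho$, which proves the error bound. Asymptotic normality follows from Lemma~\ref{lem:clt} with $\mathbf b=\DD$, $X_r=S_r^*$, $a_r=u_r^{-1/2}$, and the same $R$ and $\bA$ as before.
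\end{proof}

Suppose now that $u_r$ and $v_r$ are defined with a nonrandom working value $\kk$. This multiplies $v_r$ by $1+O(\eta)$. By Lemma~\ref{lem:basic}, it changes $u_r$ by $O(nM\eta)=O(n\rho)=o(u_r)$. In both proofs, each $a_r$ is thus multiplied by $1+o(1)$, so Lemma~\ref{lem:clt} still applies.

\begin{proof}[\bf Proof of Corollary~\ref{cor:pair}]
Since $\chi_r=\chi_s$, the numerator equals $\Delta_r-\Delta_s$. Use \eqref{eq:exp2} and Lemma~\ref{lem:clt} with $R=\{r,s\}$. As $\|\widehat\ttt-\ttt^*\|_\infty\lesssim\rho$, the derivation of \eqref{eq:u} also gives $U_r(\widehat\ttt)/u_r=1+o(1)$ uniformly in $r$, which proves the second claim.
\end{proof}

\section*{Appendix C: proof of lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basic}]
The claims about $\mu$ follow from $\mu=(1+k)\sigma-k$ and $\sigma'=\sigma(1-\sigma)\ge\ee^{-|t|}/4$. By \eqref{eq:model},
$$
l_e'=1_{\{y_e=1\}}+\pi-2\sigma.
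$$
Here $\pi=0$ if $y_e=-1$. Otherwise $\pi=\ee^t/(\ee^t+a)$, with $a=1-k$ if $y_e=1$ and $a=(1-k)/(1+k)$ if $y_e=0$. In all cases $0\le\pi\le1$ and $\pi'=\pi(1-\pi)$, so the $t$-derivatives are bounded. Since $|\partial_ka|\le2$, we have $|\partial_k\pi'|\le|\partial_k\pi|\le2\ee^{-t}$.

Differentiate $\sum_yp(y\mid t,k)=1$ twice and $\sum_yy\,p(y\mid t,k)=\mu(t,k)$ once. At the true parameters this gives $\E l_e'=0$, $\E(l_e')^2=\E h_e$ and $\cov(y_e,l_e')=m_e$. Thus $\var(S_r^*)=u_r$ and $\cov(G_r,S_r^*)=v_r$, and Cauchy--Schwarz yields $v_r^2\le u_rw_r$. Termwise bounds give $v_r\ge(n-1)/(4M)$ and $u_r,w_r\lesssim n$. The lower bounds on $u_r$ and $w_r$ then follow from $u_rw_r\ge v_r^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:conc}]
Let $X$ be a sum of independent centered variables bounded in absolute value by $b$, with $\var(X)\le V$. Bernstein's inequality states that $\Pr(|X|\ge t)\le2\exp\{-t^2/(2V+2bt/3)\}$. Hence, with probability at least $1-2n^{-2}$,
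\begin{equation}\label{eq:bern}
|X|\le2\sqrt{V\log n}+2b\log n.
\end{equation}
Apply this to $G_r$, $S_r^*$ and $\sum_{e\ni r}h_e-u_r$. Since $v_r\gtrsim n/M$ and $u_r\gtrsim n/M^2\gtrsim\log n$, we get \eqref{eq:conc}.

For \eqref{eq:cross}, fix $r$, let $c_e$ stand for either $m_e$ or $h_e$, and put $\xi_e=y_e-\E y_e$. Then
$$
\sum_{s\sim r}c_{rs}z_s=\sum_{s\sim r}\frac{c_{rs}}{v_s}\xi_{rs}+\sum_{s\sim r}\ \sum_{q\sim s,\,q\ne r}\frac{c_{rs}}{v_s}\xi_{sq}.
$$
Every coefficient $c_{rs}/v_s$ is $O(M/n)$, so the first sum on the right is $O(M)$. In the double sum no edge contains $r$, and no edge occurs twice because all the vertices $s$ lie on one side of the graph. Conditionally on $\{y_e:e\ni r\}$, the coefficients are fixed, so the double sum consists of at most $n^2$ independent centered terms of size $O(M/n)$. By \eqref{eq:bern}, it is $O(M\sqrt{\log n})$ with probability at least $1-2n^{-2}$.

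We have used \eqref{eq:bern} five times at each of $2n$ vertices, so the total failure probability is at most $20/n$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:root}]
Extend each $\phi_e$ to $\R$ by its tangent lines at $\pm1$, so that $\phi_e'\ge\lambda$ everywhere. Define
$$
\Psi(\xx)=\sum_e\int_0^{x_e}\phi_e(t)\,dt,\qquad\text{so that}\qquad\frac{\partial\Psi}{\partial x_r}=\sum_{e\ni r}\phi_e(x_e).
$$
On the hyperplane $\cc^\top\xx=0$, the two halves of $\xx$ have the same sum, and so
$$
\sum_ex_e^2=n\|\xx\|_2^2+2\Big(\sum_{i=1}^nx_i\Big)^2-\sum_{i=1}^n(x_i+x_{n+i})^2\ge(n-2)\|\xx\|_2^2\ge\frac14\|\xx\|_1^2.
$$
On this hyperplane, therefore,
$$
\Psi(\xx)\ge\frac\lambda2\sum_ex_e^2+\sum_rx_r\sum_{e\ni r}\phi_e(0)\ge\frac\lambda8\|\xx\|_1^2-f\|\xx\|_1.
$$
Thus $\Psi$ has a minimizer $\xx$ on the hyperplane, and $\Psi(\xx)\le\Psi(\mathbf 0)=0$ forces $\|\xx\|_1\le8f/\lambda$. Since $\Psi$ is constant along $\cc$, this point minimizes $\Psi$ on all of $\R^{2n}$. Hence $\sum_{e\ni r}\phi_e(x_e)=0$ for every $r$.

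Choose $r$ with $|x_r|=\|\xx\|_\infty$. The numbers $x_e=x_r+x_s$ on the edges at $r$ are all nonnegative or all nonpositive, and the same is true of the differences $\phi_e(x_e)-\phi_e(0)$. Consequently,
$$
f\ge\Big|\sum_{e\ni r}\{\phi_e(x_e)-\phi_e(0)\}\Big|\ge\lambda\sum_{s\sim r}|x_r+x_s|\ge\lambda\{(n-1)\|\xx\|_\infty-\|\xx\|_1\}.
$$
This gives $\|\xx\|_\infty\le9f/\{\lambda(n-1)\}\le1/2$. Every $x_e$ then lies in $[-1,1]$, so $\xx$ solves the equations for the original functions $\phi_e$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:clt}]
Delete the edges with both endpoints in $R$. This changes each $X_r$ and its variance by $O(1)$, and makes the sums indexed by $R$ independent. Their summands are bounded and their variances diverge, so Lindeberg's theorem shows that $\mathbf W=(b_r/a_r)_{r\in R}$ converges in distribution to a standard normal vector.

After standardization, $\bA\mathbf b$ equals $\mathbf Q_n\mathbf W$ for a nonrandom $d\times|R|$ matrix with $\mathbf Q_n\mathbf Q_n^\top=\mathbf I_d$. Such matrices form a compact set. Every subsequence thus has a further subsequence along which $\mathbf Q_n$ converges, and along it $\mathbf Q_n\mathbf W\to N(\mathbf 0,\mathbf I_d)$. The whole sequence therefore has this limit.
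\end{proof}

\end{document}
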